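# From One-Step to Long-Run Loss in Value-Directed Belief State Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reward lost when an optimal POMDP policy is run on a belief state that is simplified at every step, by projection or by a density tree. Poupart and Boutilier bound this loss through the largest gap between $\alpha$-vectors that the simplification can confuse. Their bounds can stay constant while the loss tends to zero. We work instead with a quantity $J$, the value of one bit of the discarded information. It is computed by linear programs of the same number and size as theirs, and it is a *lower* bound on the worst-case loss. Our main theorem contains their bounds as a special case. It also shows that the loss is at most $64\kappa J/(1-\gamma)^3$, where $\gamma$ is the discount factor and $\kappa$ bounds the expected likelihood ratio between the true and approximate belief states. The two belief states need not be close. This bound is optimal up to an absolute constant. Without any assumption on $\kappa$, we prove bounds that still vanish with $J$ and have optimal exponents.

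## 1 Introduction

Solving a partially observable Markov decision process (POMDP) produces a value function over belief states [15]. To use it, an agent must update its belief state after each action and observation. When the state consists of many variables, exact updating is too slow. Boyen and Koller [2] proposed keeping only a few marginals of the belief state, and analyzed the resulting error in KL-divergence.

Poupart and Boutilier [12] pointed out that such a scheme should be judged by its decisions, since a badly distorted belief state may still select the right plan. For each $\alpha$-vector they compute a *switch set*, containing the vectors that approximation may select in its place. If $B$ is the largest componentwise loss in any switch, the total loss is at most $U=B/(1-\gamma)$. A dynamic program over *alternative plans* gives a smaller bound $E$. A sequel [13] computes looser versions of these bounds faster.

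These bounds charge each switch at its worst state, however close the two plans were when the switch occurred. Suppose an ignored correlation shifts the estimated probability of a defect by $10^{-6}$. This is enough to reverse a borderline decision, so $B$ records the full cost of processing a part that is certainly defective. One would prefer to charge the loss that a single approximation really causes. The obstacle is that such losses do not add. An approximation can move the belief state toward a decision boundary at no cost, and a later one can push it across. Poupart, Ortiz and Boutilier [14, §3.4] met this problem in their study of sampling. They note that two switches, each costing $\tau$, need not cost at most $2\tau$, and they revert to a worst-case estimate after the second switch.

Other analyses require the approximation to be accurate. McAllester and Singh [10] bound the loss by KL or $L_1$ error. Approximate information states [16] must predict rewards and their own evolution well. Recent bounds use Wasserstein filter error [6], total variation quantization error [8], or the discrepancy in action values between the true and approximate beliefs [17]. There are also lower bounds for controllers with limited memory [8], and an exact expression for the regret of compression in a single decision [18]. We know of no earlier result that bounds the loss from repeated projection by the loss from one projection.

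In this paper we prove such results. Our measure $J$ is at most the worst-case loss from one approximation, and also at most the worst-case loss from repeated approximation.

* Theorem 1 strengthens the bounds $U$ and $E$, under the same hypotheses. It implies that the loss is at most $64\kappa J/(1-\gamma)^3$. In noisy models, linear programming therefore determines the worst-case loss to within a factor that does not depend on the rewards.
* Theorem 2 needs no likelihood ratio. For density trees with at most $C$ states per leaf, it replaces $U=\sum_t\gamma^tB$ by $\sum_t\gamma^t\min\{B,2C^{t+1}J\}$. For projection onto $m$ clusters, it multiplies $U$ by a factor of order $(\ln(B/J))^{-\log_m(1/\gamma)}$.
* The examples of Section 5 show that the factor $\kappa/(1-\gamma)^3$ and the exponents in Theorem 2 cannot be improved. They also show that $U$ and $E$ can exceed our bounds by an arbitrarily large factor.

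## 2 POMDPs and Approximate Monitoring

### 2.1 Value Functions

States, actions and observations are finite, and $0<\gamma<1$. Let $r_a$ be the reward vector of action $a$. Let $T_{a,z}(s,s')$ be the probability of reaching $s'$ and observing $z$ when $a$ is taken in $s$. Adding a constant to the rewards changes no loss, so we take them to lie in $[0,(1-\gamma)\Lambda]$. Every conditional plan then has a value vector with entries in $[0,\Lambda]$.

As in [12], the optimal value function is given by a finite set $\aleph$ of vectors. Each is the value of a plan that takes an action and, after each observation, continues with the plan of a vector in $\aleph$. We write
$$V(x)=\max_{\alpha\in\aleph}x\cdot\alpha$$
for every nonnegative vector $x$, normalized or not, and $|x|$ for its total mass. Inequalities between vectors are componentwise. The function $V$ is monotone, positively homogeneous and subadditive, and $V(x)\le\Lambda|x|$. Bellman's equation gives
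$$A(x,a):=V(x)-x\cdot r_a-\gamma\sum_zV(xT_{a,z})\ \ge 0 .$$
If $\alpha$ is maximal at $x$ and has first action $a$, then $A(x,a)=0$, and the continuation of $\alpha$ after $z$ is maximal at $xT_{a,z}$.

### 2.2 Approximation Schemes

We treat the two kinds of scheme considered in [12].

A *projection* has clusters of variables $M_1,\dots,M_m$, with $m\ge2$, that cover all variables and form a clique tree. Thus each $D_i=M_i\cap(M_1\cup\dots\cup M_{i-1})$ lies in one earlier cluster. Partitions are the case $D_i=\emptyset$. Let $x_M(s)$ be the mass of the states that agree with $s$ on $M$. The scheme is
$$S(x)(s)=\frac{\prod_{i=1}^m x_{M_i}(s)}{\prod_{i=2}^m x_{D_i}(s)},$$
where, here and below, $0/0=0$. A *cell* is the set of states with a given assignment to one cluster, and $N$ is the total number of cells.

A *density tree* [7] partitions the states into leaves, and $S$ spreads the mass of each leaf uniformly over it. Its cells are its leaves, and $C$ is the size of the largest.

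Write $x\sim y$ if $x$ and $y$ give the same mass to every cell. For both kinds of scheme, $S(x)\sim x$, the relation $x\sim y$ implies $S(x)=S(y)$, and the support of $S(x)$ contains that of $x$.

The agent starts with $c_0=b_0$, the true prior. At time $t$ it forms $\hat b_t=S(c_t)$ and selects a vector that is maximal at $\hat b_t$, breaking ties by a fixed rule. It takes that vector's first action and updates $\hat b_t$ by Bayes' rule to obtain $c_{t+1}$. The true belief state is $b_t$; by induction, its support lies in that of $c_t$. Expectations $\mathbf E$ refer to the true process.

An observation that is impossible under $\hat b_t$ never occurs. To define the agent's behavior from every state, we let it follow its current plan forever after such an observation. Let $\beta(b)$ be the value vector of the agent started at $b$. The quantities we wish to bound are
$$L(b)=V(b)-b\cdot\beta(b),\qquad L=\sup_bL(b).$$

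### 2.3 Switch Set Bounds

The switch set of $\alpha$ contains $\alpha'$ if, for some $b$, the vector $\alpha$ is maximal at $b$ and $\alpha'$ is maximal at $S(b)$. Ties count, as in the definition in [12]. For projections, [12] enlarges these sets by allowing any $b'\sim b$ in place of $S(b)$. We use the enlarged sets too, and note that they are symmetric in $\alpha$ and $\alpha'$. Let $B$ be the largest value of $\alpha(s)-\alpha'(s)$ with $\alpha'$ in the switch set of $\alpha$.

Let $\beta_0(b)$ be any maximal vector at $b$. For $k\ge1$, let $\beta_k(b)$ be the value of acting as the agent does at times $0,\dots,k-1$ and then completing the plan last selected. Set
$$L_k=\sup_b\,[V(b)-b\cdot\beta_k(b)].$$
Then $L_0=0$, and $L_1$ is the exact worst-case loss from one approximation. The plans behind $\beta_k$ and $\beta_{k+1}$ differ only by a switch at time $k$, so
$$\beta_k(b)-\beta_{k+1}(b)\le\gamma^kB. \tag{1}$$
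For projections, symmetry gives (1) in absolute value.

Let $E\ge0$ be any constant such that $\alpha(s)-\beta(b)(s)\le E$ whenever $\alpha$ is maximal at $b$ and $b(s)>0$. Summing (1) shows that $U=B/(1-\gamma)$ is one such constant. The componentwise alternative-plan bound of [12] is another. The main result of [12] is that $L\le E$ for these two choices.

The plans behind $\beta_k(b_0)$ and $\beta(b_0)$ agree before time $k$. They then continue with a maximal vector at $c_k$ and with $\beta(c_k)$, respectively. Hence
$$L(b_0)\le V(b_0)-b_0\cdot\beta_k(b_0)+\gamma^kE. \tag{2}$$

## 3 Error Bounds from One-Step Loss

### 3.1 The Value of Discarded Information

Suppose a fair coin selects one of two priors that the scheme cannot distinguish. We ask how much it is worth to see the coin, and define
$$J=\max_{x\sim y}\left[\frac{V(x)+V(y)}2-V\!\left(\frac{x+y}2\right)\right],$$
where $x$ and $y$ are belief states. Measuring information by a Jensen gap is classical [3]. By homogeneity, all nonnegative $x\sim y$ satisfy
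$$V(x)+V(y)\le V(x+y)+2J|x|. \tag{3}$$

To compute $J$, solve the following linear program for each pair $\alpha,\alpha'\in\aleph$ and take the largest optimum:
$$\begin{array}{ll}
\max & (x\cdot\alpha+y\cdot\alpha')/2-v\\
\text{s.t.} & v\ge (x+y)\cdot\alpha''/2\qquad\forall\alpha''\in\aleph\\
& x\sim y,\quad |x|=1,\quad x,y\ge0 .
\end{array}$$
The number and size of these programs are of the same order as for the switch tests of [12].

**Lemma 1.** *$J\le L_1\le B$ and $J\le L$.*

*Proof.* The inequality $L_1\le B$ is (1) with $k=0$. If $x\sim y$, then $\beta(x)$ and $\beta(y)$ are the same vector $\beta$. Thus
$$L(x)+L(y)=V(x)+V(y)-(x+y)\cdot\beta\ge V(x)+V(y)-V(x+y).$$
At a maximizing pair the right side is $2J$. The same argument applies to $\beta_1$. ∎

Every upper bound below that is stated in terms of $J$ is therefore also a bound in terms of the one-step loss $L_1$.

### 3.2 Exchanging Belief States

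Since losses do not add, we look for a larger quantity whose growth can be controlled. We regard the agent's belief as a mixture $x$ that contains the true belief as a component $p$. For $0\le p\le x$, the value of learning which component is in force is
$$F(x,p)=V(p)+V(x-p)-V(x)\ \ge0 .$$
Part (c) of the next lemma says that $F$ pays for the agent's mistakes. It is a form of the familiar argument for Bayesian agents whose prior contains a grain of truth [4, 5].

**Lemma 2.** *Let $0\le p\le x$.*

*(a) $F(x,\theta p)\le\theta F(x,p)$ for $0\le\theta\le1$, and $F(ux,p)\le F(x,p)$ for $u\ge1$.*

*(b) If $0\le p'\le p$, then $F(x,p')\le F(x,p)+\Lambda|p-p'|$.*

*(c) If $\alpha$ is maximal at $x$ and has first action $a$, then $F(x,p)\ge V(p)-p\cdot\alpha$ and*
$$F(x,p)\ge A(p,a)+\gamma\sum_zF(xT_{a,z},\,pT_{a,z}).$$

*Proof.* (a) The function $F(x,\cdot)$ is convex and vanishes at $0$. Also $F(ux,p)=uF(x,p/u)$.

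(b) We have $V(p')\le V(p)$ and $V(x-p')\le V(x-p)+\Lambda|p-p'|$.

(c) The first claim follows from $V(x-p)\ge(x-p)\cdot\alpha$ and $V(x)=x\cdot\alpha$. In the second, the left side exceeds the right by $A(x-p,a)-A(x,a)=A(x-p,a)\ge0$. ∎

The new difficulty is that approximation replaces the mixture at every step. The following lemma shows that this increases $F$ by only a multiple of $J$, provided we give up a little of the true component's weight.

**Lemma 3.** *Let $x\sim y$, let $0\le p\le x$ and $p\le y$, and let $0<\lambda'<\lambda\le1$. Then*
$$F(y,\lambda'p)\le F(x,\lambda p)+\frac{2J|x|}{\lambda-\lambda'} .$$

*Proof.* Put $n=\lceil\lambda'/(\lambda-\lambda')\rceil$ and $q=\lambda'p/n$. Then $n\le1/(\lambda-\lambda')$ and $(n+1)q\le\lambda p$. For $1\le j\le n$, the vectors $x-jq$ and $y-jq$ are nonnegative and related by $\sim$. By (3), and then by subadditivity,
$$\begin{aligned}
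V(x-jq)+V(y-jq)&\le V(x+y-2jq)+2J|x|\\
&\le V(x-(j+1)q)+V(y-(j-1)q)+2J|x| .
\end{aligned}$$
The sum over $j$ telescopes to
$$V(x-q)+V(y-nq)\le V(x-(n+1)q)+V(y)+2nJ|x| .$$
Substitute $V(x-q)\ge V(x)-V(q)$ and add $nV(q)$ to both sides. This gives
$$F(y,nq)\le F(x,(n+1)q)+2nJ|x| .$$
Finally, $F(x,(n+1)q)\le F(x,\lambda p)$ by Lemma 2(a). ∎

The coefficient of $F$ on the right is exactly one. This is what prevents errors from compounding exponentially.

### 3.3 Cumulative Error

To contain the true belief, the agent's belief must be scaled up. We allow any choice of scale, and pay separately for the part of the true belief that does not fit.

**Theorem 1.** *Fix $b_0$. For each $t$, let $\kappa_t\ge1$ be any function of the history up to time $t$, and put*
$$K_t=\sum_{j\le t}\mathbf E\,\kappa_j,\qquad \ell_t=\mathbf E\,\big|(b_t-\kappa_t\hat b_t)_+\big| .$$
*Then, for every integer $k\ge0$,*
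$$L(b_0)\ \le\ 8J\Big(\sum_{t<k}\sqrt{\gamma^tK_t}\Big)^2+3\Lambda\sum_{t<k}\gamma^t\ell_t+\gamma^kE .$$

The case $k=0$ is the result of [12].

*Proof.* Let $k\ge1$. By (2), it suffices to bound $V(b_0)-b_0\cdot\beta_k(b_0)$ by the first two terms. Consider observation histories $h$ of length $t\le k$ with true probability $P(h)>0$. We use $h$ as a subscript for the beliefs, the action and the value of $\kappa_t$ at $h$.

*Components and weights.* Start with $p^-_\emptyset=b_0$ and $w^-_\emptyset=1$, and define
$$\begin{aligned}
p_h&=\min\{p_h^-,\ \kappa_hP(h)\hat b_h\}, & w_h&=\max\{w_h^-,\ \kappa_hP(h)\},\\
p_{hz}^-&=p_hT_{a_h,z}, & w_{hz}^-&=w_h\,|\hat b_hT_{a_h,z}| .
\end{aligned}$$
The minimum is componentwise. Induction gives
$$p_h\le p_h^-\le P(h)b_h,\qquad p_h^-\le w_h^-c_h,\qquad p_h\le w_h\hat b_h. \tag{4}$$
In particular, $p_hT_{a_h,z}=0$ when $P(hz)=0$, so such observations contribute nothing below. We have $w_h\le w_h^-+\kappa_hP(h)$ and $\sum_zw_{hz}^-\le w_h$, while $w_\emptyset=\kappa_0$. Together with (4), this shows that over histories of length $t$,
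$$\sum_hw_h\le K_t,\qquad\sum_h|p_h^--p_h|\le\ell_t. \tag{5}$$

*One step.* Choose $1=\lambda_0>\lambda_1>\dots>\lambda_k=1/2$, and write $d_t=\lambda_t-\lambda_{t+1}$. For $h$ of length $t$, let
$$\Phi_h=F(w_h^-c_h,\ \lambda_tp_h^-),\qquad G_h=V(p_h^-)-p_h^-\cdot\beta_h,$$
where $\beta_h$ is the continuation after $h$ of the plan behind $\beta_k(b_0)$. For $t<k$, apply Lemma 2(c), then Lemma 3, then Lemma 2(a) and (b). Their hypotheses hold by (4), and they give
$$\begin{aligned}
\lambda_{t+1}A(p_h,a_h)+\gamma\sum_z\Phi_{hz}
&\le F(w_h\hat b_h,\ \lambda_{t+1}p_h)\\
&\le F(w_hc_h,\ \lambda_tp_h)+2Jw_h/d_t\\
&\le\Phi_h+\Lambda|p_h^--p_h|+2Jw_h/d_t .
\end{aligned} \tag{6}$$
Since $V(p_h^-)\le V(p_h)+\Lambda|p_h^--p_h|$ and $\beta_h\ge0$, expanding $\beta_h$ by one step gives
$$G_h\le\Lambda|p_h^--p_h|+A(p_h,a_h)+\gamma\sum_zG_{hz}. \tag{7}$$
Put $\Psi_h=G_h-2\Phi_h$. Add twice (6) to (7), and use $2\lambda_{t+1}\ge1$ and $A\ge0$. The result is
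$$\Psi_h\le\gamma\sum_z\Psi_{hz}+3\Lambda|p_h^--p_h|+4Jw_h/d_t. \tag{8}$$

*Summation.* At the root, $\Phi_\emptyset=F(b_0,b_0)=0$. At depth $k$, the vector $\beta_h$ is maximal at $c_h$, so $\Psi_h\le0$ by Lemma 2(c). Unrolling (8) and using (5),
$$V(b_0)-b_0\cdot\beta_k(b_0)=\Psi_\emptyset\le\sum_{t<k}\gamma^t\big(3\Lambda\ell_t+4JK_t/d_t\big).$$
To finish, take $d_t$ proportional to $\sqrt{\gamma^tK_t}$, with $\sum_{t<k}d_t=1/2$. ∎

Two choices of $\kappa_t$ are especially useful. The first is the likelihood ratio itself. Define
$$\kappa(b_0)=\sup_t\ \mathbf E\,\max_s\frac{b_t(s)}{\hat b_t(s)} .$$
This plays a role like that of a concentrability coefficient in approximate dynamic programming [11].

**Corollary 1.** *If $\kappa(b_0)$ is finite, then*
$$L(b_0)\le\frac{64\,\kappa(b_0)\,J}{(1-\gamma)^3}. \tag{9}$$
*If $\mathbf E\,\mathrm{KL}(b_t\|\hat b_t)\le D$ for all $t$, then for every $\kappa>1$,*
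$$L(b_0)\le\frac{64\,\kappa J}{(1-\gamma)^3}+\frac{3\Lambda D}{(1-\gamma)\ln\kappa}. \tag{10}$$

*Proof.* Let $k\to\infty$ in Theorem 1. By Cauchy–Schwarz,
$$\Big(\sum_t\gamma^{t/2}\sqrt{t+1}\Big)^2\le\sum_t\gamma^{t/2}\sum_t\gamma^{t/2}(t+1)=\frac1{(1-\sqrt\gamma)^3}\le\frac8{(1-\gamma)^3}.$$
For (9), take $\kappa_t=\max_sb_t(s)/\hat b_t(s)$, so that $\ell_t=0$ and $K_t\le(t+1)\kappa(b_0)$.

For (10), take $\kappa_t=\kappa$. The function $\phi(v)=v\ln v-v+1$ is convex and nonnegative, so its tangent at $\kappa$ gives $\phi(v)\ge(v-\kappa)_+\ln\kappa$. Since $\mathrm{KL}(b\|\hat b)=\sum_s\hat b(s)\,\phi(b(s)/\hat b(s))$, we get $\ell_t\le D/\ln\kappa$. ∎

The hypothesis of (10) is the conclusion of the Boyen–Koller analysis [2]. The bound derived from it in [10], for the planner studied there, has order $\Lambda\sqrt D/(1-\gamma)$. In contrast, (10) tends to zero with $J$ even when $D$ is large and fixed: take $\kappa=\sqrt{\Lambda/J}$.

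The ratio can also be bounded directly from the model. Call the model *$\pi$-noisy*, for $\pi>0$, if from every known state, after every action and possible observation, the posterior gives each cell probability at least $\pi$. In this case $J$ brackets the loss.

**Corollary 2.** *Suppose the model is $\pi$-noisy. For a density tree,*
$$J\le L\le\frac{64\,C}{\pi(1-\gamma)^3}\,J .$$
*For a projection, define $J'$ and $L'$ like $J$ and $L$, but over the belief states that give every cell probability at least $\pi/2$. Then*
$$J'\le L'\le\frac{64\,(2/\pi)^m}{(1-\gamma)^3}\,J' .$$

The number $J'$ is computed by adding one linear constraint per cell to the programs of Section 3.1.

*Proof.* The lower bounds follow as in Lemma 1. For $t\ge1$, the belief $c_t$ is a mixture of posteriors from known states, so it gives every cell mass at least $\pi$.

For a tree, this gives $\hat b_t\ge\pi/C$ when $t\ge1$. Also $b_0\le C\hat b_0$. Now apply (9).

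For a projection, take $b_0$ in the restricted set and $\kappa_t=(2/\pi)^m$. Every entry of $\hat b_t$ is at least $(\pi/2)^m$, so $\ell_t=0$. It remains to check that $J'$ can replace $J$. The proof of Theorem 1 uses (3) only at vectors with the same cell masses as $w_hc_h-\theta p_h$, for $0\le\theta\le1$. At the root this vector is a positive multiple of $b_0$. Elsewhere $|p_h|\le P(h)\le\pi w_h/2$, so each of its cells has mass at least $\pi w_h/2$, out of a total of at most $w_h$. In both cases the normalized vector is in the restricted set. ∎

### 3.4 Unbounded Likelihood Ratios

In general, repeated approximation can drive the estimated probability of the true state toward zero. The structure of the scheme limits how fast this happens. This yields bounds that hold for all priors and use only $J$, $B$, $\gamma$ and the size of the scheme.

**Lemma 4.** *Let $b\sim c$ be belief states with $b\le\kappa c$, and let $\beta$ be the value vector of any plan. Then*
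$$V(b)-b\cdot\beta\le\kappa\,\big(V(c)-c\cdot\beta+2J\big).$$

*Proof.* We may assume $\kappa>1$. Then $b'=(\kappa c-b)/(\kappa-1)$ is a belief state with $b'\sim b$. The function
$$\varphi(\theta)=\theta V(b)+(1-\theta)V(b')-V(\theta b+(1-\theta)b')$$
is concave and nonnegative on $[0,1]$. Hence $\varphi(\theta)\le\varphi(\theta)+\varphi(1-\theta)\le2\varphi(1/2)\le2J$. Take $\theta=1/\kappa$, for which the mixture is $c$, and use $V(b')\ge b'\cdot\beta$. ∎

For a density tree, $b\le C\,S(b)$ always. For a projection there is no such constant, but we can obtain one after moving a little mass. The construction resembles the rounding of transport plans in [1].

**Lemma 5.** *For a projection, a belief state $b$ and $0<u\le1$, there is a belief state $\bar b\sim b$ with*
$$\bar b\le2u^{1-m}S(b),\qquad\|b-\bar b\|_1\le2Nu .$$

*Proof.* Call $s$ rare if $b_{M_i}(s)<u$ for some $i\ge2$. The rare states have total mass at most $(N-1)u$. Every other state satisfies $S(b)(s)\ge u^{m-1}b(s)$.

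Let $v$ equal $b$ on the rare states and $ub$ on the others. Then $|v|\le Nu$ and $0\le b-v\le u^{1-m}S(b)$. Since $ub\le v\le b$, comparing numerators and denominators gives $S(v)\le u^{1-m}S(b)$. Take $\bar b=b-v+S(v)$. ∎

**Theorem 2.** *(a) For a density tree,*
$$L\le\sum_{t\ge0}\gamma^t\min\{B,\ 2C^{t+1}J\}.$$
*(b) For a projection, $L=0$ if $J=0$. If $0<J<B$, then*
$$L\le\frac U{\gamma^2}\left(\frac{\ln(25N/\gamma^2)}{\ln(B/J)}\right)^{\log_m(1/\gamma)} .$$

For fixed $\gamma$ and $C$, the bound in (a) is $O(J)$ if $\gamma C<1$. It is $O\big(B(J/B)^{\log_C(1/\gamma)}\big)$ if $\gamma C>1$.

*Proof.* The first action of $\beta_{k+1}(b)$ is optimal at $S(b)$. Its continuations lose at most $L_k$ at the corresponding updates of $S(b)$. Hence
$$V(S(b))-S(b)\cdot\beta_{k+1}(b)\le\gamma L_k. \tag{11}$$

(a) Lemma 4 and (11) give $L_{k+1}\le C(\gamma L_k+2J)$, so $L_k\le\sum_{t<k}2\gamma^tC^{t+1}J$. By (2), $L\le L_k+\sum_{t\ge k}\gamma^tB$. Take the infimum over $k$.

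(b) If $J=0$, use Theorem 1 with $\kappa_t=\max_sb_t(s)/\hat b_t(s)$. Each $K_t$ is finite, so $L(b_0)\le\gamma^kE$ for all $k$, and $L=0$.

Now let $J>0$. Fix $b$ and $u$, take $\bar b$ from Lemma 5, and put $f=\beta_k(b)-\beta_{k+1}(b)$. By (1), $\|f\|_\infty\le\gamma^kB$. Therefore
$$V(b)-b\cdot\beta_{k+1}(b)\le L_k+b\cdot f\le L_k+\bar b\cdot f+2Nu\gamma^kB .$$
By Lemma 4 and (11),
$$\bar b\cdot f\le V(\bar b)-\bar b\cdot\beta_{k+1}(b)\le2u^{1-m}(\gamma L_k+2J).$$
Set $y_k=(L_k+2J)/(N\gamma^kB)$. The last two displays imply
$$\gamma y_{k+1}\le3u^{1-m}y_k+2u\qquad(0<u\le1).$$
When $y_k\le1$, the choice $u=y_k^{1/m}$ gives $y_{k+1}\le(5/\gamma)\,y_k^{1/m}$.

Let $\rho=\ln(B/J)/\ln(25N/\gamma^2)$. If $\rho<1$, the claim follows from $L\le U$. Otherwise let $n=\lfloor\log_m\rho\rfloor$. We have $y_0\le J/B$ and $m\ge2$, so induction gives
$$y_k\le\frac{25}{\gamma^2}\Big(\frac JB\Big)^{1/m^k}\le\frac1N\qquad(0\le k\le n).$$
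Here the second inequality is a restatement of $m^k\le\rho$. Thus $L_n\le\gamma^nB$, and by (2),
$$L\le\gamma^n(B+U)=\gamma^n(2-\gamma)U\le\gamma^{n-1}U\le\gamma^{-2}\rho^{-\log_m(1/\gamma)}\,U. \qquad∎$$

## 4 Choosing an Approximation Scheme

Poupart and Boutilier search a lattice of projections, in which moving down retains more marginals. Retaining more marginals leaves fewer pairs $x\sim y$, so $J$ cannot increase. It can therefore replace $B$ as the objective of their search.

Because $J$ is also a lower bound, it supports conclusions that an upper bound alone does not. A scheme is lossless for every prior exactly when $J=0$. A scheme whose $J$ exceeds the tolerated worst-case loss can be rejected, along with every scheme that retains less.

We also obtain a guarantee against the best scheme available. Suppose $S^*$ minimizes $J$ over a family of schemes. For every $S$ in the family, $J_{S^*}\le J_S\le L_S$. So (9) gives
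$$L_{S^*}(b_0)\le\frac{64\,\kappa_{S^*}(b_0)}{(1-\gamma)^3}\,\min_SL_S$$
whenever $\kappa_{S^*}(b_0)$ is finite. The comparison is with the true worst-case losses of the competing schemes. A greedy search is not guaranteed to find $S^*$.

## 5 Illustrative Examples

### 5.1 A Machine That Appears Misaligned

Our first example shows that (9) is tight in $\kappa$ and $1-\gamma$ simultaneously. Fix integers $C\ge2$ and $H\ge4$, and let $0<\varepsilon\le1$. Put
$$\gamma=1-\frac1H,\qquad\delta=\frac{\varepsilon}{CH^2},\qquad u_i=\frac12-i\delta\quad(0\le i\le H).$$
Note that $32\delta\le1$ and $u_H\ge3/8$.

A variable $X$ records that a machine is either idle or running. A running machine has a batch quality $g\in\{0,1\}$ and a price index $i\in\{0,\dots,H\}$. Two further variables $Y_1,Y_2$ take values in $\{1,\dots,C\}$, and the machine is *aligned* if $Y_1=Y_2$. The agent observes only "idle" or the current index. It may skip, earning $0$, or process, earning $g-u_i$ if the machine is running and $0$ otherwise. Actions do not affect the dynamics, which are as follows.

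| Current state | Aligned | Not aligned |
|---|---|---|
| Idle | starts with probability $1/H$, with $\Pr(g=1)=(1+\varepsilon)/2$ | starts surely, with $\Pr(g=1)=1/2$ |
| Running | keeps $g$ | with probability $32\delta$, redraws $g$ with $\Pr(g=1)=1/4$ |

A machine that starts never stops. Its index is $0$ on starting and is drawn uniformly from $\{1,\dots,H\}$ at each later step. At every step, $(Y_1,Y_2)$ is independently replaced by a uniformly random *equal* pair.

We project onto $\{X\},\{Y_1\},\{Y_2\}$. The prior $b_0$ is idle with a uniformly random equal pair. The machine is thus always aligned, but the agent gives alignment probability $1/C$.

*The value of $J$.* For an arbitrary belief state $x$, let $\mu$ be the probability that the machine is running. Let $\nu(x)$ be the probability that it is running now and has $g=1$ one step later; from then on $g$ is fixed. The first observation reveals whether the machine was already running, and later indices say nothing about $g$. If the machine was idle, the probability of $g=1$ on starting is at least $1/2$, so always processing is optimal. Hence
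$$V(x)=(x\cdot r_{\rm process})_++(\text{a linear function of }x)+\gamma\sum_{i=1}^H(\nu(x)-u_i\mu)_+ .$$
If $x\sim y$, their first terms and their values of $\mu$ agree. By the table, $|\nu(x)-\nu(y)|\le\frac34\cdot32\delta\mu=24\delta\mu$. At most $24$ of the points $u_i\mu$ lie strictly between $\nu(x)$ and $\nu(y)$. Each contributes at most $|\nu(x)-\nu(y)|/4\le6\delta$ to the Jensen gap. So $J\le144\delta$.

*The agent's beliefs.* Let $p_j$ be the agent's probability of $g=1$, at $j$ steps after the start. Then
$$p_0=\frac12+\frac{\varepsilon}{2(1+H(C-1))}<\frac12+H\delta,\qquad p_{j+1}=p_j-32\delta\Big(1-\frac1C\Big)\Big(p_j-\frac14\Big).$$
The sequence decreases and stays in $[1/4,5/8]$, so $\kappa(b_0)\le4C$. While $p_j\ge3/8$, it falls by at least $2\delta$ per step. Hence $p_j<u_H$ for all $j\ge H$, and from then on the agent always skips.

*The loss.* The true probability of $g=1$ remains $(1+\varepsilon)/2$. Processing is always optimal, and each skip of a running machine costs at least $\varepsilon/2$. The start time $\tau$ satisfies $\mathbf E\gamma^\tau=\gamma/(1+\gamma)\ge3/7$, and $\gamma^H\ge(3/4)^4$. Therefore
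$$L(b_0)\ge\frac37\Big(\frac34\Big)^4\frac{H\varepsilon}2\ge\frac{H\varepsilon}{15}\ge\frac1{8640}\cdot\frac{\kappa(b_0)\,J}{(1-\gamma)^3}.$$
Since also $\kappa(b_0)\ge C$, this covers every order of magnitude of $\kappa$. Only the absolute constant in (9) can be improved. The same calculation applies to the density tree that splits on $X$ alone.

*Comparison with switch sets.* Take a running machine with index $0$, a uniformly random equal pair, and $\Pr(g=1)=u_H+\delta/2$. The optimal plan processes exactly when the index is $H$. After projection, the optimal plan never processes. At an aligned state with $g=1$, these plans differ by $\gamma(1-u_H)\ge3/8$. So $U\ge B\ge3/8$. The componentwise alternative-plan bound is also at least $3/8$, because the alternative sets contain the enlarged switch sets.

Now fix $C$ and $H$ and let $\varepsilon\to0$. Both bounds of [12] remain at least $3/8$. The total variation distance between $b_t$ and $\hat b_t$ remains at least $1-1/C$, so bounds based on that distance do not vanish either. Our bound (9) is $O(H\varepsilon)$, which is within an absolute constant factor of the true loss.

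### 5.2 A State That Is Forgotten

The second example shows that the exponents in Theorem 2 are optimal. A state $s^*$ is absorbing, and all other states move to a state $s^0\ne s^*$. Observations carry no information. Skipping earns $0$, and processing earns $\mathbf 1[s=s^*]-q$, where $0<q\le1/4$. Then
$$V(b)=\frac{(b(s^*)-q)_+}{1-\gamma}.$$
This is a linear function plus a term with values in $[0,q/(1-\gamma)]$, so $J\le q/(1-\gamma)$ for every scheme. Let $b_0$ be uniform on $\{s^*,s^0\}$. An agent that skips from time $t_0$ onward loses at least $\gamma^{t_0}/(4(1-\gamma))$.

For a density tree, put $s^*$ in a leaf of size $C\ge2$ and $s^0$ in another leaf. Then $\hat b_t(s^*)=C^{-t-1}/2$, and we may take $t_0=\lceil\log_C(1/q)\rceil$.

For a projection, use $m$ binary variables in separate clusters, with $s^*$ all ones and $s^0$ all zeros. Then $\hat b_t(s^*)=2^{-m^{t+1}}$, and we may take $t_0=\lceil\log_m\log_2(1/q)\rceil$.

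In both cases the agent switches between the only two vectors, so $B=(1-q)/(1-\gamma)$ and $J/B\le2q$. Fix $\gamma$ and the scheme, and let $q\to0$. We obtain, respectively,
$$L=\Omega\Big(B\,(J/B)^{\log_C(1/\gamma)}\Big)\qquad\text{and}\qquad L=\Omega\Big(U\,(\ln(B/J))^{-\log_m(1/\gamma)}\Big).$$
The first matches Theorem 2(a) when $\gamma C>1$; when $\gamma C<1$, Lemma 1 already matches it. The second matches Theorem 2(b). In particular, no bound linear in $J$ can hold without some control on the likelihood ratio.

## 6 Extensions

Theorem 1 does not depend on stationarity. For a horizon of $k$ stages, let $J_t$ be computed from the value function in use at time $t$. The same proof, with $d_t$ proportional to $\sqrt{\gamma^tJ_tK_t}$ (taking a limit if some $J_t=0$), gives
$$L(b_0)\le8\Big(\sum_{t<k}\sqrt{\gamma^tJ_tK_t}\Big)^2+3\Lambda\sum_{t<k}\gamma^t\ell_t .$$
Here $\gamma=1$ is allowed, with $\Lambda$ bounding the total reward. Theorem 1 and its corollaries also do not need $\aleph$ to be finite. One can use the value vectors of all plans and take $E=\Lambda$. Finiteness is what allows $J$ to be computed by linear programming.

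The argument also adapts to schemes that preserve no marginals. Let $S$ be any map on belief states that does not shrink supports, and put
$$\eta=\sup_b\ \max_{\alpha,\alpha'\in\aleph}\ (b-S(b))\cdot(\alpha-\alpha').$$
This is the largest *relative error* in the sense of [13], where relative error motivates a search heuristic. Let $x=wc$ and $y=wS(c)$, and let $0\le p\le\min\{x,y\}$. If $\alpha$ is maximal at $x$ and $\alpha'$ is maximal at $y-p$, then
$$F(y,p)-F(x,p)\le(x-y)\cdot(\alpha-\alpha')\le\eta w .$$
Use this in place of Lemma 3 in the proof of Theorem 1, with every $\lambda_t=1$ and $\Psi_h=G_h-\Phi_h$. The conclusion becomes
$$L(b_0)\le\sum_{t\ge0}\gamma^t(\eta K_t+2\Lambda\ell_t).$$
In particular, $L(b_0)\le\kappa(b_0)\,\eta/(1-\gamma)^2$ when $\kappa(b_0)$ is finite. Relative error therefore carries a multistage guarantee, although it is not a lower bound on the loss.

## 7 Concluding Remarks

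The loss caused by one projection or aggregation controls the loss caused by applying it forever. When the likelihood ratio is bounded, the dependence is linear, with worst-case factor of order $\kappa/(1-\gamma)^3$. Otherwise the worst case is a power law for density trees and an inverse power of a logarithm for projections. In every case the relevant one-step quantity is obtained by linear programs comparable to those that construct switch sets.

These are worst-case results, and we have not tested them experimentally. The constants are not optimized, and when $J$ is not small the best choice in Theorem 1 may be $k=0$. The likelihood ratio can also grow exponentially with the number of clusters. Inequality (10) avoids it, but converges more slowly as $J\to0$. It would be useful to know whether additive structure in the value function allows the ratio over whole states to be replaced by ratios over a few clusters at a time, in the spirit of factored value functions [9].
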